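# Non-Coherent Over-the-Air Federated Learning: Effective Rank, Linear Speedup, and Optimal Round Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-coherent over-the-air federated learning (AirFL) needs no instantaneous channel state information (CSI), but its aggregation error does not decay with the number of devices. It nevertheless tracks ideal FedAvg in experiments. We determine when this is possible. Consider $n$ devices with $L$-smooth, $G$-Lipschitz non-convex losses in dimension $d$. Let the global loss have initial gap $\Delta$ and a Hessian of nuclear norm at most $rL$. With $d$ Rayleigh-fading subcarriers per round, the optimal number of rounds to reach an $\epsilon$-stationary point is

$$\tilde\Theta\left(\frac{L\Delta}{\epsilon^2}\Big(1+\min\Big\{\frac{mr}{d},\sqrt m\Big\}\Big)\right),\qquad m=\min\Big\{n,\frac{G^2}{\epsilon^2}\Big\},$$

compared with $\tilde\Theta(L\Delta/\epsilon^2)$ over ideal links. Up to logarithms, non-coherent transmission therefore costs nothing exactly when $d\gtrsim mr$. The converse allows arbitrary coding, memory, feedback and state-dependent scheduling. We also show that a memoryless variant of the NCAirFL protocol retains the linear speedup of FedAvg on large models.

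## I. Introduction

Federated learning trains a shared model by repeatedly averaging updates computed on many devices [2]. AirFL forms this average through the superposition of radio signals. Coherent superposition requires every device to track and compensate for its channel. Non-coherent schemes avoid this by encoding the updates in signal energy.

Wen, Michelusi, Simeone, Yang and Xing [1] proposed one such scheme, NCAirFL, with the aim of matching communication-ideal FedAvg. They proved an $\mathcal O(1/\sqrt T)$ rate over $T$ rounds. However, the detection error in their bound does not decrease with the number of active devices, whereas the gradient noise of FedAvg does. Their experiments show almost none of this gap. Two questions follow: when can a non-coherent system match an ideal one, and how much must it lose otherwise?

We answer both in terms of the effective rank $r$ of the Hessian. The error of a square-law detector has a large norm, but it is spread independently over $d$ coordinates. Only a fraction of about $r/d$ of its energy affects the loss. We prove that the remaining penalty is unavoidable until it reaches the cost of variance reduction.

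### A. Related Works

Energy-based aggregation has been analyzed for strongly convex decentralized learning [3], for non-convex federated learning [1], [4], and as an estimation problem [5]. The non-convex analyses multiply the entire mean-squared error by the largest curvature $L$. They provide no converse for general protocols.

Hessians of neural networks are observed to have few large eigenvalues [6]. The idea that the Hessian trace governs isotropic noise has been used in zeroth-order training [7] and in compression with common randomness [8], which is the closest precedent for our upper bounds. We also use the random rotation of [9] and the variance reduction of [10].

Information-theoretic converses are known for estimation and convex optimization over Gaussian channels [11], [12], and for quadratic problems over digital links [13]. The non-convex bounds of [14] concern restricted algorithms and worst-case compressors. Those of [15], [16] count oracle calls rather than channel uses.

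Our converse borrows the idea of sequentially hidden directions from [15]. It needs a new construction, in which every direction must be learned to constant correlation and the same coordinates are reused many times. It also uses the product structure of communication transcripts, as in [17], and a Bernoulli factory in the sense of [18].

### B. Contributions

1. We show that one round of a rotated, memoryless NCAirFL is as good as one ideal round, up to a term proportional to $r/d$. This gives linear speedup on large models (Proposition 1).
2. We prove a converse for all protocols with polynomially many local gradient evaluations (Proposition 2).
3. We obtain the optimal round complexity, up to logarithmic factors, for every effective rank $1\le r\le d$ (Theorem 1).

## II. System Model

### A. Learning Protocol

The devices minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, starting from $\theta^{(0)}=0$, with $n\ge2$. In each round of FedAvg, a uniformly random set $\mathcal I$ of $s$ devices is active. Each active device takes $Q$ stochastic gradient steps of size $\eta$ from the current model $\theta$, and obtains a model innovation $u_i$. The ideal update is

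$$\theta^+=\theta+\bar u,\qquad \bar u=\frac1s\sum_{i\in\mathcal I}u_i .$$

### B. Communication Model

As in [1], a round uses $d$ subcarriers and large-scale fading is equalized. After normalization, the server receives

$$y_j=\sum_{i}h_{i,j}x_{i,j}+n_j,\qquad j\in[d],\tag{1}$$

subject to $\mathbb E\|x_i\|^2\le\rho d$. Here $\rho$ is the signal-to-noise ratio per device. All $h_{i,j}$ and $n_j$ are independent $\mathcal{CN}(0,1)$ variables, drawn afresh in each round and known to no terminal. This is the independent Rayleigh case of the model in [1]. The downlink is noiseless, and all terminals share randomness.

Logarithms are natural. The symbols $C$ and $c$ denote positive absolute constants that may change from line to line.

## III. Rotated NCAirFL

Let $Z=\eta QG$. Fix an orthogonal matrix with entries at most $\sqrt{2/d}$ in magnitude, such as the discrete cosine transform. Each round proceeds as follows.

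1. The terminals generate $U$ by multiplying the columns of this matrix by independent uniform signs. They also generate an independent uniform dither $\phi\in\{\pm1\}^d$.
2. Each active device computes $g_{i,j}=\max\{\phi_j(Uu_i)_j,0\}$ and transmits $x_{i,j}=(\rho\sqrt d\,g_{i,j}/Z)^{1/2}$.
3. The server applies square-law detection entrywise and broadcasts

$$\theta^+=\theta+\frac{2Z}{s\rho\sqrt d}\,U^\top\big(\phi\odot(|y|^2-\mathbf 1)\big).\tag{2}$$

The dither and detector are those of [1]. We add the rotation and replace the error-feedback memory by the factor 2 in (2). Under Assumption 2 below, $\mathbb E\|u_i\|^2\le Z^2$. Hence $\mathbb E\|g_i\|_1\le\sqrt dZ$, and the power constraint holds.

## IV. Convergence Analysis

**Assumption 1 (Smoothness and initial gap).** Each $f_i$ is twice continuously differentiable with $\|\nabla^2f_i\|\le L$, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Gradient moments).** Conditionally on the past, each stochastic gradient is unbiased, with variance at most $\sigma_l^2$ and second moment at most $G^2$. In particular, $\|\nabla f_i\|\le G$.

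**Assumption 3 (Heterogeneity).** $\|\nabla f_i-\nabla f\|\le\sigma_g$ everywhere.

**Assumption 4 (Effective rank).** For some $r\in[1,d]$, the nuclear norm satisfies $\|\nabla^2f\|_*\le rL$ everywhere.

Assumption 4 always holds with $r=d$, so it parametrizes the usual class without restricting it. The eigenvectors may vary with $\theta$ and need not be known. An average of losses $\varphi(\langle a,\theta\rangle)$ with $|\varphi''|\,\|a\|^2\le L$ satisfies it with $r=1$ in every dimension.

Write $\ell=\log(3d)$. We first bound the effect of noise that is independent across coordinates.

**Lemma 1 (Coordinate-wise noise).** Let $O$ be orthogonal and $a\in\mathbb R^d$. Let $\xi$ have independent entries that are either all uniform signs or all centered unit exponentials. Then

$$\mathbb Ef(\theta+O(a\odot\xi))\le f(\theta)+\kappa\, rL\ell\|a\|_\infty^2,$$

with $\kappa=1$ for signs and $\kappa=1/2$ for exponentials.

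*Proof:* See Appendix A.

**Lemma 2 (One-round comparison).** The update (2) satisfies

$$\mathbb Ef(\theta^+)\le\mathbb Ef(\theta+\bar u)+\delta LZ^2,\qquad \delta=\frac rd\Big(40\ell^2+\frac{4\ell}{(s\rho)^2}\Big).$$

*Proof:* See Appendix B.

**Proposition 1 (Convergence).** Suppose that Assumptions 1–4 hold and $\gamma=\eta Q\le1/(6L)$. Let $V=\frac{\sigma_l^2}{sQ}+\frac{n-s}{s(n-1)}\sigma_g^2$. Then

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^{(t)})\|^2\le
\underbrace{\frac{2\Delta}{\gamma T}+3L\gamma V+\frac52L^2\eta^2(Q-1)^2G^2}_{\text{Ideal FedAvg}}
+\underbrace{2L\gamma\,\delta G^2}_{\text{Non-coherent error}}.\tag{3}$$

*Proof:* See Appendix C.

The detection term in [1] has order at least $L\gamma G^2$. For $s\rho\ge1$, the last term of (3) is $\tilde{\mathcal O}(r/d)$ times $L\gamma G^2$. With a tuned step size, the leading term in $T$ is

$$\mathcal O\Big(\sqrt{L\Delta(V+\delta G^2)/T}\Big).$$

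The $1/\sqrt{sT}$ rate of FedAvg is therefore retained whenever $\delta G^2\lesssim V$. If $V\asymp G^2/s$, this allows up to about $d/r$ active devices.

## V. Optimal Round Complexity

### A. Problem Formulation

We now allow any protocol and give the devices exact local gradients. A round has three steps.

1. Each device evaluates its own loss and gradient at adaptively chosen points.
2. The devices exchange up to $d$ bits in total over a public noiseless control channel. The public history determines who speaks.
3. Each device chooses its input to (1) from everything it has seen, and the channel output becomes public.

This covers arbitrary coding, memory and power control. It also covers scheduling from quantized norm reports, as in [1] when $d\gg n$. After the last round, the server outputs $\hat\theta$.

Set

$$K=\frac{L\Delta}{\epsilon^2},\qquad m=\min\Big\{n,\frac{G^2}{\epsilon^2}\Big\}.$$

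Fix any $\Gamma\ge\max\{3,n,d,\rho,K,G/\epsilon\}$, and let $\Lambda=\log\Gamma$. A protocol may make $\Gamma^{10}$ local evaluations in total. The tilde notation hides fixed powers of $\Lambda$.

Let $T_{\rm NC}$ be the least number of rounds in which some protocol guarantees $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$ for all $G$-Lipschitz losses satisfying Assumptions 1 and 4. Define $T_{\rm ideal}$ in the same way, with noiseless links of unlimited capacity in place of (1).

**Theorem 1 (Optimal round complexity).** There is an absolute constant $C_0$ such that, if $\rho\ge1$ and $\min\{m,d,K/\sqrt m\}\ge C_0\Lambda^5$, then

$$T_{\rm ideal}=\tilde\Theta(K),\qquad T_{\rm NC}=\tilde\Theta\Big(K\Big(1+\min\Big\{\frac{mr}d,\sqrt m\Big\}\Big)\Big).$$

The theorem identifies three regimes.

| Model size | Optimal number of rounds | Slowdown relative to ideal links, up to logarithms |
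|---|---|---|
| $d/r\ge m$ | $\tilde\Theta(K)$ | $1$ |
| $\sqrt m\le d/r\le m$ | $\tilde\Theta(Kmr/d)$ | $mr/d$ |
| $d/r\le\sqrt m$ | $\tilde\Theta(K\sqrt m)$ | $\sqrt m$ |

When $n\ge G^2/\epsilon^2$, rotated NCAirFL with full participation attains the first two rows. In those regimes, no scheduling policy or memory mechanism improves its worst-case round count by more than logarithmic factors.

### B. A Hard Family of Losses

The hard loss hides a sequence of directions, which we call *keys*. Finding one key gives each device a weak *hint* about the next. That next key is the average of the hints.

Write $x=(x_1,\dots,x_h)$ with blocks $x_l\in\mathbb R^p$. Take a complete binary tree with $M=2^h-1$ nodes. Number them $1,\dots,M$ recursively in the order left subtree, root, right subtree. Leaves have height 1. Each node $u$ has a key $v_u\in\mathbb R^p$, with direction $\bar v_u=v_u/\|v_u\|$, and a hint $z_u\in\mathbb R^p$. If $v_u=0$, its direction is arbitrary.

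Let $N(y)=\sqrt{1+\|y\|^2}$. Fix a smooth nondecreasing function $\sigma$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define

$$D_0=0,\qquad R_l=1+D_{l-1}/h,\qquad D_l=2D_{l-1}+R_l+6 .$$

For a node $u$ of height $l$, put

$$q_u=\langle\bar v_u,x_l\rangle-\frac{N(x_l)}2,\qquad b_u=2+\frac{\langle z_u,x_l\rangle}{N(x_l)},$$

$$\chi_u=\sigma\Big(\frac{q_u-1}{R_l}\Big),\qquad \psi_u=\int_0^{q_u}\sigma(t)\,\sigma(R_l+2-t)\,dt .$$

We say that $x$ *hits* key $u$ if $q_u\ge0$. Near any other point, $\chi_u$ and $\psi_u$ vanish identically.

Let $u0$ and $u1$ be the left and right children of $u$. Starting from $P=0$ and $A=1$ for an empty subtree, define

$$A_u=\chi_uA_{u1},\qquad
P_u=(1-\chi_u)(P_{u0}+b_uA_{u0})+\chi_u(P_{u1}+D_{l-1}+4)+\psi_u .\tag{4}$$

Finally, with $\beta=1/500$, let

$$F_z(x)=\beta\sum_{l=1}^hN(x_l)-P_{\rm root}(x).$$

The flag $A_{u0}$ exposes the hint at $u$ once the left subtree is solved. The switch $\chi_u$ then installs the right subtree on the same lower blocks. We write $F_v$ for the function in which every hint equals its key.

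**Lemma 3 (Hard losses).** Assume $1/2\le\|v_u\|\le2$ for all $u$ in parts (a) and (b).

(a) $F_z$ is affine in $z$. If all $\|z_u\|\le\nu$, where $\nu\ge2$, then $\|\nabla F_z\|\le Ch^2\nu$ and $\|\nabla^2F_z\|\le Ch^3\nu$.

(b) $F_v(0)-\inf F_v\le12\cdot2^h$. Moreover, $\|\nabla F_v(x)\|\ge\beta/4$ unless $x$ hits key $M$.

(c) Let $F_z^{j}$ be obtained by setting $\chi_u=\psi_u=0$ for all $u\ge j$. Then $F_z^j$ depends only on $v_1,\dots,v_{j-1}$ and $z_1,\dots,z_j$.

*Proof:* See Appendix D.

### C. Converse

Divide the devices into $k$ groups. In a *poll*, each group tests a condition on its own data and the public history. The outcome is the least index of a group whose condition holds, or "none". With all randomness fixed, a poll has at most $k+1$ outcomes, and each outcome is a product set in the groups' data.

**Lemma 4 (Channel simulation).** Fix a constant $a\ge1$. A subcarrier of (1) with total input energy at most $\Gamma^a$ can be simulated within total variation $\Gamma^{-a}$ using $\mathcal O(\Lambda^3)$ polls.

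*Proof:* See Appendix E.

**Lemma 5 (Cost of one key).** Let $W_1,\dots,W_k$ be independent and uniform on $\{\pm1\}^p$, with sum $S$. Let $\Pi$ be the cell containing them in a partition into at most $e^I$ product sets. Consider at most $\Gamma^{12}$ unit vectors, each determined by $\Pi$ and a single $W_g$. Suppose that

$$k\ge576,\qquad p\ge C\Lambda,\qquad I\le kp/(C\Lambda).$$

Then, with probability at least $9/10$, every such vector $e$ satisfies $\langle e,S\rangle<\sqrt{kp}/4$.

*Proof:* See Appendix F.

**Proposition 2 (Converse).** There is an absolute constant $C_1$ with the following property. Suppose that integers $k,p$ satisfy

$$576\le k\le\frac m{C_1\Lambda^4},\qquad C_1\Lambda\le p\le\frac d{2\Lambda},\qquad
\bar M:=\frac{K}{C_1\Lambda^4}\min\Big\{\frac1{\sqrt k},\frac rp\Big\}\ge2 .$$

Then

$$T_{\rm ideal}\ge\frac{\bar M}8,\qquad T_{\rm NC}\ge\frac{\bar M}8\max\Big\{1,\frac{kp}{C_1d\Lambda^5}\Big\}.$$

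*Proof:* See Appendix G.

*Proof of Theorem 1:* Taking $k=576$ and $p=\lceil C_1\Lambda\rceil$ gives the lower bound $\tilde\Omega(K)$ for both channels. Next take

$$k=\Big\lfloor\frac m{C_1\Lambda^4}\Big\rfloor,\qquad p=\Big\lfloor\min\Big\{\frac d{2\Lambda},\frac{rK}{2C_1\Lambda^4}\Big\}\Big\rfloor .$$

Both choices are admissible when $C_0$ is large. If the first term determines $p$, then $T_{\rm NC}=\tilde\Omega(K\min\{\sqrt m,mr/d\})$. If the second does, then $\bar M\ge2$ gives $T_{\rm NC}=\tilde\Omega(kp/d)=\tilde\Omega(Kmr/d)$.

For the upper bounds, gradient descent gives $T_{\rm ideal}=\mathcal O(K)$. Now apply Proposition 1 with exact gradients, $Q=1$, $s=n$ and

$$\gamma=\min\{1/(6L),\ \epsilon^2/(4L\delta G^2)\}.$$

Returning a uniformly random iterate gives

$$T_{\rm NC}=\tilde{\mathcal O}\Big(K\Big(1+\frac{G^2}{\epsilon^2}\frac rd\Big)\Big).$$

Appendix H proves the two remaining bounds, $\tilde{\mathcal O}(K(1+nr/d))$ and $\tilde{\mathcal O}(K\sqrt m)$. The best of the three matches the lower bound. ∎

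## VI. Conclusion

The cost of non-coherent aggregation is governed by the ratio of model dimension to effective rank. A simple energy-based protocol matches ideal federated learning when this ratio is large. Otherwise every protocol is slower, by a factor that Theorem 1 determines up to logarithms.

The results assume independent Rayleigh subcarriers, and the converse requires at least polylogarithmically many devices. We have not determined the logarithmic factors, the effect of correlated fading, or the optimal dependence on $\sigma_l$ when local samples are limited.

## Appendix

### A. Proof of Lemma 1

For any Hessian $H$ of $f$, we have $\sum_j|(O^\top HO)_{jj}|\le\|H\|_*\le rL$. We realize the $\xi_j$ as terminal values of independent continuous martingales and apply Itô's formula. The first-order term has mean zero because $\nabla f$ is bounded.

For signs, use real Brownian motions stopped at their exit times $\tau_j$ from $[-1,1]$. The second-order term is at most $\frac12rL\|a\|_\infty^2\,\mathbb E\max_j\tau_j$. Since $\mathbb Ee^{\tau_j/2}=1/\cos1<2$, Jensen's inequality gives $\mathbb E\max_j\tau_j\le2\log(2d)\le2\ell$.

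For exponentials, use $|B_j(t)|^2-t$ on $[0,1]$, where $B_j$ is complex Brownian motion with $\mathbb E|B_j(t)|^2=t$. Its quadratic variation has rate $2|B_j(t)|^2$. The expected maximum of $d$ independent unit exponentials is $\sum_{j\le d}1/j\le\ell$. The second-order term is therefore at most

$$rL\|a\|_\infty^2\int_0^1\mathbb E\max_j|B_j(t)|^2\,dt\le\tfrac12rL\ell\|a\|_\infty^2 .\qquad∎$$

### B. Proof of Lemma 2

Given the inputs, $|y_j|^2$ equals its mean times a unit exponential $X_j$, independently over $j$. Also, $2\phi_jg_{i,j}=(Uu_i)_j+\phi_j|(Uu_i)_j|$. Hence

$$\theta^+=\theta+\bar u+U^\top(w\odot\phi)+U^\top\big(\phi\odot a\odot(X-\mathbf 1)\big),$$

where

$$w_j=\frac1s\sum_{i\in\mathcal I}|(Uu_i)_j|,\qquad
a_j=\frac2s\sum_{i\in\mathcal I}g_{i,j}+\frac{2Z}{s\rho\sqrt d}\le2w_j+\frac{2Z}{s\rho\sqrt d}.$$

Given $u_i$, each $(Uu_i)_j$ is sub-Gaussian with variance proxy $v=2\|u_i\|^2/d$. Thus $\mathbb E\exp((Uu_i)_j^2/(4v))\le\sqrt2$, and Jensen's inequality gives $\mathbb E\|Uu_i\|_\infty^2\le4v\ell$. It follows that

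$$\mathbb E\|w\|_\infty^2\le\frac{8\ell Z^2}d,\qquad \mathbb E\|a\|_\infty^2\le\Big(64\ell+\frac8{(s\rho)^2}\Big)\frac{Z^2}d .$$

Apply Lemma 1 first to $X$, conditionally on everything else, and then to $\phi$. Adding the two errors gives the claim. ∎

### C. Proof of Proposition 1

Write $\bar u=-\gamma(\nabla f(\theta)+\xi+e)$. Here $\xi$ consists of the stochastic-gradient noise and the device-sampling error at $\theta$. These two parts are conditionally centered and orthogonal, so $\mathbb E\|\xi\|^2\le V$. The term $e$ is the change in the gradients along the local steps. By smoothness, $\mathbb E\|e\|^2\le L^2\eta^2(Q-1)^2G^2$.

Smoothness also gives

$$\mathbb Ef(\theta+\bar u)\le\mathbb E\Big[f(\theta)-\gamma\|\nabla f(\theta)\|^2-\gamma\langle\nabla f(\theta),e\rangle+\tfrac32L\gamma^2\big(\|\nabla f(\theta)\|^2+V+\|e\|^2\big)\Big].$$

Using $|\langle\nabla f,e\rangle|\le\frac14\|\nabla f\|^2+\|e\|^2$, the bound $L\gamma\le1/6$, and Lemma 2, we obtain

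$$\mathbb Ef(\theta^+)\le\mathbb Ef(\theta)-\frac\gamma2\mathbb E\|\nabla f(\theta)\|^2+\frac54\gamma\,\mathbb E\|e\|^2+L\gamma^2\Big(\frac32V+\delta G^2\Big).$$

Summing over the rounds proves (3). ∎

### D. Proof of Lemma 3

*Part (a).* Affinity follows from (4), since $A_u$, $\chi_u$ and $\psi_u$ do not involve the hints.

The first two derivatives of $N$, $q_u$ and $\psi_u$ have norm at most $C$. Those of $\chi_u$ have norm at most $C/R_l$. The function $b_u$ and its first two derivatives are bounded by $C\nu$. Since $A_u$ is a product of at most $h$ switches, $\|\nabla A_u\|\le Ch$ and $\|\nabla^2A_u\|\le Ch^2$.

By induction, $|P_u|\le D_l+l\nu$. Write (4) as $P_u=(1-\chi_u)X+\chi_uY+\psi_u$. Since $D_{l-1}\le hR_l$, we have $|X-Y|\le Ch\nu R_l$. Therefore

$$\|\nabla P_u\|\le\max\{\|\nabla X\|,\|\nabla Y\|\}+Ch\nu .$$

The gradient bound thus grows by at most $Ch\nu$ per level, and is at most $Ch^2\nu$ at every level. Similarly,

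$$\|\nabla^2P_u\|\le\max\{\|\nabla^2X\|,\|\nabla^2Y\|\}+C\|\nabla X-\nabla Y\|+Ch\nu .$$

The Hessian bound grows by at most $Ch^2\nu$ per level, which proves (a).

*Part (b).* For $z=v$ we have $0\le b_u\le4$, and hence $0\le P_u\le D_l$. Moreover, $D_l+7\le(2+1/h)(D_{l-1}+7)$, so $D_h\le12\cdot2^h$. This bounds the initial gap.

For a node $u$ of height $l$ and a constant $\zeta\ge0$, put

$$F_{u,\zeta}=\beta\sum_{l'\le l}N(x_{l'})-P_u-\zeta A_u .$$

We prove by induction that $\|\nabla F_{u,\zeta}\|\ge\beta/4$ wherever $A_u<1$. The claim is vacuous for an empty subtree.

If $\chi_u=1$, the gradient in the lower blocks is that of $F_{u1,\zeta}$. Since $A_{u1}<1$, the induction hypothesis applies. If $\chi_u=0$, that gradient is the gradient of $F_{u0,b_u}$, so the hypothesis applies unless $A_{u0}=1$.

It remains to treat points where $0<\chi_u<1$, or where $\chi_u=0$ and $A_{u0}=1$. Put $N=N(x_l)$, $\hat y=x_l/N$ and $a=\langle\bar v_u,\hat y\rangle$. Then

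$$-\nabla_{x_l}F_{u,\zeta}=t(\bar v_u-\hat y/2)+\lambda(\bar v_u-a\hat y)-\beta\hat y,$$

where $\lambda=(1-\chi_u)A_{u0}\|v_u\|/N\ge0$ and

$$t=\frac{d\psi_u}{dq_u}+\frac{d\chi_u}{dq_u}\big(P_{u1}+\zeta A_{u1}+D_{l-1}+4-P_{u0}-b_uA_{u0}\big)\ge\frac{d\psi_u}{dq_u}\ge0 .$$

The component of this vector along $\bar v_u$, and the norm of its orthogonal component, are

$$g_\parallel=t(1-a/2)+\lambda(1-a^2)-\beta a,\qquad g_\perp=|t/2+\lambda a+\beta|\sqrt{\|\hat y\|^2-a^2}.$$

There are three cases.

- Suppose $q_u\ge1$. Since $\chi_u<1$, we have $q_u<R_l+1$, so $t\ge1$. Then $g_\parallel\ge1/2-\beta$.
- Suppose $q_u<1$ and $N\le5$. Then $\chi_u=0$ and $A_{u0}=1$, so $\lambda\ge1/(2N)$. Since $1-a^2\ge N^{-2}$, we get $g_\parallel\ge1/250-\beta=\beta$.
- Suppose $q_u<1$ and $N>5$. Then $a=1/2+q_u/N<0.7$ and $\|\hat y\|^2>0.96$. If $a\le-1/2$, then $g_\parallel\ge\beta/2$. If $-1/2<a<0$ and $\lambda\ge\beta$, then $g_\parallel\ge3\beta/4$. Otherwise $t/2+\lambda a+\beta\ge\beta/2$ and $a^2<0.49$, so $g_\perp\ge\beta/4$.

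This completes the induction. Finally, $A_{\rm root}=1$ forces $\chi_M=1$, so such a point hits key $M$.

*Part (c).* Expand (4). The coefficient of $b_u$ contains $A_{u0}$. It also contains the switch of each ancestor that has $u$ in its right subtree.

For $u>1$, this coefficient therefore contains $\chi_{u-1}$. Indeed, if $u$ is not a leaf, then $u-1$ is the rightmost node of its left subtree. If $u$ is a leaf, then $u-1$ is the nearest such ancestor. Hence every hint with $u>j$ disappears from $F_z^j$. The keys themselves enter only through $\chi_u$ and $\psi_u$. ∎

### E. Proof of Lemma 4

Let $e_g$ be the energy sent by group $g$, and let $E=1+\sum_ge_g$. The output has uniform phase, and its squared magnitude is an independent exponential of rate $1/E$. It suffices to sample this exponential.

For a public $\mu>0$, draw independent exponential clocks with rates $e_1,\dots,e_k$, together with two public clocks of rates $1$ and $\mu$. One poll decides whether the last clock rings first. This gives a coin with success probability $\pi_\mu=\mu/(\mu+E)$.

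For every power of two $\mu$ between $1/4$ and $4\Gamma^a$, estimate $\pi_\mu$ within $0.01$ using $\mathcal O(\Lambda)$ tosses. One of these values has $\pi_\mu\in[0.21,0.44]$. Choose any $\mu$ whose estimate lies in $[0.2,0.45]$. By Hoeffding's inequality, this yields $\pi=\pi_\mu\in[1/6,1/2]$ except with probability $\Gamma^{-a}/2$.

Now use the identity $1/E=\mu^{-1}\sum_{j\ge1}\pi^j$. Generate a public Poisson process of rate $J/\mu$ and give each point a uniform mark $j\in[J]$. Accept the point if $j$ fresh tosses all succeed. The accepted points form a Poisson process of rate $(1-\pi^J)/E$, so the first one has the required law up to total variation $\mathcal O(2^{-J})$.

Each point is accepted with probability at least $1/(6J)$. Examining $6J^2$ points therefore suffices except with probability $e^{-J}$. Take $J$ to be a large multiple of $\Lambda$, and output zero if any step fails. ∎

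### F. Proof of Lemma 5

Given $\Pi$, the $W_g$ are independent and uniform on the sides of the cell. Let those sides have measures $e^{-t_g}$, and put $t=\sum_gt_g$. There are at most $e^I$ cells, so $\mathbb Et\le I$ and $\Pr(t>I+3)\le e^{-3}$.

For every unit vector $e$ and real $\lambda$,

$$\mathbb E[\exp(\lambda\langle e,W_g\rangle)\mid\Pi]\le \exp(t_g+\lambda^2/2),\qquad
\mathbb E[\exp(\langle e,W_g\rangle^2/4)\mid\Pi]\le\sqrt2\,\exp(t_g).\tag{5}$$

Let $\mu_g=\mathbb E[W_g\mid\Pi]$. The first bound in (5) and Jensen's inequality give $\|\mu_g\|^2\le2t_g$. For $g\ne g'$, conditional independence gives $\mathbb E\langle\mu_g,\mu_{g'}\rangle=\mathbb E\langle W_g,W_{g'}\rangle=0$. Hence $\mathbb E\|\sum_g\mu_g\|^2\le2I$, and

$$\Pr\Big(\Big\|\sum_g\mu_g\Big\|>\frac{\sqrt{kp}}{12}\Big)\le\frac{288I}{kp}.$$

Fix a candidate $e$ determined by $(\Pi,W_g)$. Since $k\ge576$, we have $\|W_g-\mu_g\|\le2\sqrt p\le\sqrt{kp}/12$.

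Given $(\Pi,W_g)$, the variables $\langle e,W_{g'}-\mu_{g'}\rangle$ for $g'\ne g$ are independent and centered. By the second bound in (5) and Jensen's inequality, they are sub-Gaussian with variance proxies $C(1+t_{g'})$. If $t\le I+3$, their sum reaches $\sqrt{kp}/12$ with probability at most $\exp(-ckp/(k+I+3))$.

The three contributions add up to $\langle e,S\rangle$. The total failure probability is thus at most

$$e^{-3}+\frac{288I}{kp}+\Gamma^{12}\exp\Big(-\frac{ckp}{k+I+3}\Big),$$

which is below $1/10$ when the constant in the hypotheses is large. ∎

### G. Proof of Proposition 2

*The instance.* Let $h=\lfloor\log_2\bar M\rfloor$. Then $1\le h\le2\Lambda$, $hp\le d$ and $M\ge\bar M/4$. Draw independent uniform $W_{g,u}\in\{\pm1\}^p$, and set

$$z_{g,u}=\sqrt{k/p}\;W_{g,u},\qquad v_u=\frac1k\sum_{g=1}^kz_{g,u}.$$

Each hint has norm $\sqrt k$. By Bernstein's inequality, all keys have norm in $[1/2,2]$ except with probability $2Me^{-cp}\le0.01$. Call such an instance *valid*.

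For each $g$, give $\lfloor n/k\rfloor$ devices the following loss, which uses the first $hp$ coordinates:

$$f_i(\theta)=\frac n{k\lfloor n/k\rfloor}\cdot\frac{8\epsilon\omega}\beta F_{z_g}(\theta/\omega),\qquad
\omega=\frac{C\epsilon\Lambda^4}L\max\Big\{\sqrt k,\frac pr\Big\}.$$

Any remaining devices have zero loss and join group 1. By affinity, $f(\theta)=(8\epsilon\omega/\beta)F_v(\theta/\omega)$.

On a valid instance, Lemma 3 gives, for an absolute constant $C'$,

$$\|\nabla f_i\|\le C'\epsilon h^2\sqrt k,\quad
\|\nabla^2f_i\|\le\frac{C'\epsilon h^3\sqrt k}\omega,\quad
\|\nabla^2f\|_*\le\frac{C'\epsilon h^4p}\omega,\quad
f(0)-\inf f\le C'\epsilon\omega2^h .$$

Choosing first $C$ and then $C_1$ large makes these at most $G$, $L$, $rL$ and $\Delta$, respectively. Moreover, $\|\nabla f\|\ge2\epsilon$ unless the rescaled point hits key $M$. By Markov's inequality, the output of a correct protocol hits key $M$ with probability at least $3/4$.

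*Replacing the channel.* We may assume $T\le\Gamma^3$, since otherwise the claimed bounds hold. By the power constraint and Markov's inequality, the total transmitted energy is at most $\Gamma^{20}$ except with probability $\Gamma^{-14}$. Replace each subcarrier by the simulation of Lemma 4 with $a=20$. On a valid instance, this changes the success probability by at most $0.01$.

Each simulated round, including its control bits, has at most $\exp(Cd\Lambda^4)$ transcripts. Put

$$w=\Big\lfloor\frac{kp}{C_1d\Lambda^5}\Big\rfloor .$$

Then $w$ rounds meet the budget of Lemma 5. For ideal links, make no replacement and put $w=0$.

*Truncated runs.* Call the local evaluations made after exactly $t$ rounds *phase $t$*. Order all evaluations by phase, device and local index, and count the output as a final evaluation in phase $T$.

Let run $j$ be the execution with every $F_{z_g}$ replaced by $F_{z_g}^j$. All runs use the same protocol and simulation randomness. Let $\tau_j$ be the first phase in which run $j$ hits key $j$, or $\infty$ if there is none, and set $\tau_0=0$.

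If $\|v_u\|\ge1/2$, a hit of key $u$ yields a unit vector $e$ with $\langle e,\sum_gW_{g,u}\rangle\ge\sqrt{kp}/4$. For a fixed $e$, this has probability at most $\exp(-p/32)$. By Lemma 3(c), run $j$ is independent of the data of all nodes $u>j$. A union bound shows that, outside an event of probability $0.01$, no run $j$ on a valid instance hits a key $u>j$.

*Time spent on each key.* Condition on the protocol and simulation randomness and on the data of nodes $u<j$. This fixes $\tau_{j-1}$; suppose it is finite. For $j>1$, runs $j$ and $j-1$ agree until key $j-1$ is first hit. The transcript of run $j$ before phase $\tau_{j-1}$ is therefore fixed as well.

In run $j$, the only random data available to group $g$ are now $W_{g,j}$. The next $w$ rounds partition $(W_{1,j},\dots,W_{k,j})$ into product sets. Every evaluation point through phase $\tau_{j-1}+w$ is determined by the cell and one $W_{g,j}$. There are at most $n\Gamma^{10}+1\le\Gamma^{12}$ such candidates.

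Call $j$ *fast* if $\|v_j\|\ge1/2$, $\tau_{j-1}<\infty$ and $\tau_j\le\tau_{j-1}+w$. By Lemma 5, each $j$ is fast with probability at most $1/10$. Hence, with probability at least $4/5$, at most $M/2$ indices are fast.

*Conclusion.* The failure probabilities above sum to at most $1/4+1/5+0.03<1$. Fix an outcome in which none of the failures occurs.

The untruncated execution then hits key $M$. For each $j$, consider its first evaluation that hits some key $u\ge j$. Up to the choice of that point, it agrees with run $j$. That point therefore hits key $j$ and lies in phase $\tau_j$.

It follows that $0=\tau_0\le\tau_1\le\dots\le\tau_M\le T$. At least half of the increments exceed $w$, so $T\ge M(w+1)/2\ge\bar M(w+1)/8$. ∎

### H. Remaining Upper Bounds in Theorem 1

For $\rho\ge1$, on–off keying with $\mathcal O(\Lambda)$ repetitions sends one bit with error probability $\Gamma^{-a}$, for any fixed $a$. Thus $\mathcal O(\Lambda^2)$ rounds carry $d$ numbers in $[-2G,2G]$ from any devices, rounded without bias to accuracy $\epsilon\Gamma^{-a}$. Since $\|\nabla f\|\le G\le\epsilon\Gamma$, decoding failures add at most $\epsilon^2/10$ to the final error when $a$ is large.

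*The bound $\tilde{\mathcal O}(K(1+nr/d))$.* We use shared random projections, following [8]. In each iteration, draw a uniformly random subspace of dimension $B=\lceil r\rceil$, with projector $\mathsf P$. Each device sends the $B$ coordinates of its projected gradient. With $g=\nabla f(\theta)$, the server steps by $-\eta(d/B)\mathsf Pg$.

Write $(d/B)\mathsf Pg=\alpha g+w$ with $w\perp g$. Then $\mathbb E\alpha=1$, $\mathbb E\alpha^2\le3$ and $\mathbb E\|w\|^2\le(d/B)\|g\|^2$. Given $\alpha$ and $\|w\|$, the direction of $w$ is uniform in $g^\perp$. Hence $w$ is distributed as a random rotation, within $g^\perp$, of a uniform sign vector scaled by $\|w\|/\sqrt{d-1}$. Lemma 1 and smoothness give

$$\mathbb Ef(\theta^+)\le f(\theta)-\eta\|g\|^2+L\eta^2\big(\tfrac32+2\ell\big)\|g\|^2 .$$

Take $\eta=1/(L(3+4\ell))$. Since $f$ is $G$-Lipschitz, rounding adds at most $\eta\epsilon^2/10$ per step. Summation shows that $\mathcal O(K\ell)$ iterations suffice, each taking $\tilde{\mathcal O}(1+nr/d)$ rounds.

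*The bound $\tilde{\mathcal O}(K\sqrt m)$.* We use the recursive estimator of [10]. Let $b=\lceil\sqrt m\rceil$, and iterate $\theta_{t+1}=\theta_t-\eta\hat g_t$ with $\eta=1/(2L)$.

Every $b$ steps, reset $\hat g_t$ to an average gradient. Use all $n$ devices or $\lceil4G^2/\epsilon^2\rceil$ independent uniform samples, whichever is fewer. At every other step, add the average of $\nabla f_i(\theta_t)-\nabla f_i(\theta_{t-1})$ over $b$ independent uniform devices.

Within an epoch, the estimation errors form a martingale. A non-reset step adds variance at most $L^2\eta^2\mathbb E\|\hat g_{t-1}\|^2/b$, apart from rounding. Over $H$ steps, including rounding,

$$\sum_t\mathbb E\|\hat g_t-\nabla f(\theta_t)\|^2\le\frac{H\epsilon^2}3+\frac14\sum_t\mathbb E\|\hat g_t\|^2 .$$

Smoothness gives

$$f(\theta_{t+1})\le f(\theta_t)-\frac\eta2\|\nabla f(\theta_t)\|^2-\frac\eta4\|\hat g_t\|^2+\frac\eta2\|\hat g_t-\nabla f(\theta_t)\|^2 .$$

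The average expected squared gradient is therefore at most $4L\Delta/H+\epsilon^2/3$. Take $H=\lceil8K\rceil$ and return a random iterate. Since $\sqrt m\le K$, this uses $\mathcal O(m+K\sqrt m)=\mathcal O(K\sqrt m)$ vector uploads, each taking $\mathcal O(\Lambda^2)$ rounds. ∎
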